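\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Zopt}{\mathcal{Z}_\star}
\newcommand{\Zsc}{Z^{\mathsf{sc}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Second-Order Limit Map Theorem for the\\ Alternating Direction Method of Multipliers in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
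\maketitle

\begin{abstract}
Near a singular Karush--Kuhn--Tucker (KKT) point of a semidefinite program (SDP), the alternating direction method of multipliers (ADMM) can stall to first order. Kang and Yang proved that its second-order increments then converge, that the limit splits into two explicit conic projections, and that it vanishes exactly on the tangent cone to the solution set. We give a short, self-contained proof of this theorem. It rests on three steps: (i) one rotation and the complementarity equation give the second-order directional derivative of the semidefinite projection; (ii) the polar cone that contains the limit is the kernel of an explicit map, so it can be read off from one inner product; (iii) one explicit curve of solutions accounts for both the tangent cone and the vanishing of the limit. The proof uses only linear algebra and basic properties of projections onto convex cones. It also shows that the existence, the decoupling and the penalty scaling of the limit do not need strict complementarity.
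\end{abstract}

\section{Introduction}

The setting is an SDP in standard form together with its dual:
\[
\begin{array}{lll@{\qquad\qquad}lll}
\text{Primal:}&\text{minimize}&\ip{C}{X}&\text{Dual:}&\text{maximize}&b^{\mathsf T}y\\
&\text{subject to}&\cA X=b,\ X\succeq0&&\text{subject to}&\cA^*y+S=C,\ S\succeq0.
\end{array}
\]
Here $X,S,C$ belong to the space $\Sn$ of real symmetric matrices, and $\cA:\Sn\to\mathbb R^m$ is linear and onto. Let $P_+$ and $P_-$ be the orthogonal projections onto $L_+:=\ker\cA$ and $L_-:=\ran\cA^*$. Let $\Pi_+$ and $\Pi_-$ be the projections onto the positive semidefinite (PSD) and negative semidefinite cones.

\paragraph{ADMM for SDP.}
Fix a penalty $\sigma>0$ and a matrix $\widetilde X$ with $\cA\widetilde X=b$. In the variable $X-\sigma S$, ADMM~\cite{WGY} takes the form
\[
Z^{(k+1)}=Z^{(k)}+\delta(Z^{(k)}),\qquad
\delta(Y):=-P_-\big(\Pi_+(Y)-\widetilde X\big)-P_+\big(\Pi_-(Y)+\sigma C\big).
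\]
The zeros of $\delta$ form the convex set $\Zopt$ of matrices $X-\sigma S$ arising from KKT points. Fix $Z\in\Zopt$ and put $Z_\pm:=\Pi_\pm(Z)$. Then
\begin{equation}\label{eq:opt}
Y\in\Zopt\iff \Pi_+(Y)-Z_+\in L_+\ \text{ and }\ \Pi_-(Y)-Z_-\in L_-.
\end{equation}
A KKT point is \emph{strictly complementary} when its matrix in $\Zopt$ is nonsingular.

\paragraph{Local second-order dynamics.}
The first-order and (parabolic) second-order directional derivatives of a Lipschitz map $f$ are the coefficients in
\[
f\big(Z+tH+\tfrac{t^2}{2}W\big)=f(Z)+tf'(Z;H)+\tfrac{t^2}{2}f''(Z;H,W)+o(t^2),\qquad t\downarrow0.
\]
The stalled directions form the cone $\cC(Z):=\{H\mid\delta'(Z;H)=0\}$. For $H\in\cC(Z)$, an ADMM step from $Z+tH+\frac{t^2}{2}W^{(k)}$ keeps the coefficient $H$ and replaces $W^{(k)}$ by
\begin{equation}\label{eq:dyn}
W^{(k+1)}=W^{(k)}+\delta''(Z;H,W^{(k)})
=W^{(k)}-P_-\Pi_+''(Z;H,W^{(k)})-P_+\Pi_-''(Z;H,W^{(k)}).
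\end{equation}
Kang and Yang~\cite{KY} determined the long-run behavior of~\eqref{eq:dyn} and used it to explain the plateaus seen in ADMM runs.

\subsection{ADMM for SDP: The Limit Map Theorem}\label{sec:statement}

The following definitions make sense for any $Z,H\in\Sn$.

\paragraph{Adapted basis and grades.}
Diagonalize $Z$, and then the compression of $H$ to each eigenspace of $Z$. In the resulting orthonormal basis $(e_i)$, which we call \emph{adapted}, $Z=\diag(z_i)$ and $H_{ij}=0$ whenever $i\ne j$ and $z_i=z_j$. Put $h_i:=H_{ii}$ and $\lambda_i:=z_i+th_i$. Define the \emph{grade} of an index, and two index sets, by
\[
g_i:=\begin{cases}2\sgn z_i,&z_i\ne0,\\ \sgn h_i,&z_i=0,\end{cases}
\qquad \alpha:=\{i\mid z_i=0\},\qquad \beta:=\{i\mid g_i=0\}\subseteq\alpha .
\]
Write $x^+:=\max\{x,0\}$, $x^-:=\min\{x,0\}$, and $I^2:=I\times I$ for an index set $I$. For $(i,j)\notin\beta^2$, let
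\begin{equation}\label{eq:omega}
\omega_{ij}:=\lim_{t\downarrow0}\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},
\qquad\text{so that}\qquad
\begin{cases}\omega_{ij}=1,&g_i+g_j>0,\\ 0<\omega_{ij}<1,&g_i+g_j=0,\\ \omega_{ij}=0,&g_i+g_j<0.\end{cases}
\end{equation}

\paragraph{Operators and cones.}
Define $\Theta_+:\Sn\to\Sn$ and $\Theta_-:=\mathrm{Id}-\Theta_+$ by
\[
\Theta_+(Y)_{\beta\beta}:=\Pi_+(Y_{\beta\beta}),\qquad \Theta_+(Y)_{ij}:=\omega_{ij}Y_{ij}\quad\text{for }(i,j)\notin\beta^2 .
\]
Put $H_\pm:=\Theta_\pm(H)$; these matrices are in general different from $\Pi_\pm(H)$. With $\dagger$ denoting the pseudoinverse, let
\begin{equation}\label{eq:E}
(E_\pm)_{ij}:=\begin{cases}2\,(HZ_\pm^\dagger H)_{ij},&(i,j)\in\alpha^2,\\[1mm]
\pm\dfrac{2\,(H_+H_-+H_-H_+)_{ij}}{|z_i|+|z_j|},&(i,j)\notin\alpha^2,\end{cases}
\qquad\qquad \Upsilon:=E_++E_- .
\end{equation}
Finally, set
\begin{gather*}
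M:=P_-\Theta_++P_+\Theta_-,\qquad \Psi:=-P_-E_+-P_+E_-,\qquad \cK:=\cl(\ran M),\\
\cG_\pm:=\big\{Y\in L_\pm\ \big|\ \pm Y_{\beta\beta}\succeq0,\ \ Y_{ij}=0\text{ for all }(i,j)\notin\beta^2\text{ with }\pm(g_i+g_j)\le0\big\}.
\end{gather*}
The closed convex cones $\cG_\pm$ depend on $(Z,H)$ only through the five subspaces spanned by the basis vectors of each grade.

\begin{theorem}[Limit map theorem of Kang and Yang]\label{thm:main}
Let $Z\in\Zopt$ and $H\in\cC(Z)$, and run~\eqref{eq:dyn} from any $W^{(0)}\in\Sn$.
\begin{enumerate}
\item[(a)] \emph{Existence.} $\cK$ is a closed convex cone, and
\[
W^{(k+1)}-W^{(k)}\to\phi(Z;H):=\Psi-\Pi_{\cK}(\Psi)=\Pi_{\cK^\circ}(\Psi).
\]
\item[(b)] \emph{Decoupling.} $\cK^\circ=\cG_++\cG_-$ and $\phi(Z;H)=\phi_++\phi_-$, where $\phi_\pm:=\Pi_{\cG_\pm}(-E_\mp)$. Moreover,
\[
\Pi_\pm''(Z;H,W^{(k+1)})-\Pi_\pm''(Z;H,W^{(k)})\to\phi_\pm .
\]
\end{enumerate}
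Suppose in addition that $\Zopt$ contains a nonsingular matrix $\Zsc$, and put $\Zsc_\pm:=\Pi_\pm(\Zsc)$.
\begin{enumerate}
\item[(c)] \emph{Block structure.} The adapted basis can be chosen so that $\ran\Zsc_\pm=\operatorname{span}\{e_i\mid i\in I_\pm\}$, where $(I_+,I_-)$ partitions the indices and $I_\pm\supseteq\{i\mid\pm g_i>0\}$. Every $Y\in\cG_\pm$ vanishes on $I_\mp^2$, and $Y_{\beta\beta}$ is supported on $(\beta\cap I_\pm)^2$.
\item[(d)] \emph{Kernel.} $\phi(Z;H)=0\iff H_{I_+I_-}=0\iff H$ lies in the tangent cone $\mathcal T_{\Zopt}(Z)$.
\end{enumerate}
\end{theorem}

Part (a) is Theorem~5 of~\cite{KY}. Parts (b) and (c) comprise Proposition~5 and Theorems~6 and~7 there, and part (d) is Proposition~6. The two notations are matched in \S\ref{sec:notation}.

\subsection{Contributions}

Our contribution is the proof. The original argument, which is the only earlier one we know, takes more than twenty pages~\cite[\S\S3--6 and Appendix~A]{KY}. It also imports a second-order formula for general spectral functions and two theorems on nonexpansive maps. Sections~\ref{sec:psd}--\ref{sec:kernel} below import none of these, nor any lemma of~\cite{KY}. There are three simplifications.

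\paragraph{The derivative comes from complementarity.}
A rotation makes $Z+tH$ diagonal up to order $t^2$. The equation $\Pi_+(Y)\Pi_-(Y)=0$ then determines $\Pi_\pm''$ entry by entry. This replaces the general spectral formula, its three nested eigendecompositions and its six block cases.

\paragraph{The polar cone is a kernel.}
We observe that $\cK^\circ=\ker M$, while $H\in\cC(Z)$ means $M(H)=0$. One short calculation therefore describes both cones, and no polar has to be computed block by block. Convergence of the primal and dual increments follows from a linear identity.

\paragraph{One curve and one test matrix give the kernel.}
If $H_{I_+I_-}=0$, the curve $(1-\kappa t^2)(Z+tH)+\kappa t^2\Zsc$ stays in $\Zopt$ for a suitable $\kappa$. This proves tangency and $\phi=0$ together, without a calculus of tangent cones. The converse needs a single inner product and no approximating sequence.

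\subsection{Limitations}

As in~\cite{KY}, the theorem is about the recursion~\eqref{eq:dyn}. We make no claim about how long that recursion tracks ADMM at a fixed $t>0$. We recover the positive results of~\cite{KY} on range, continuity and $\sigma$ as corollaries, but do not revisit its counterexamples or experiments.

\subsection{Notation}\label{sec:notation}

We use the trace inner product and the Frobenius norm, and write $[A,B]:=AB-BA$. The polar of a set $N$ is $N^\circ:=\{y\mid\ip{x}{y}\le0\ \forall x\in N\}$. For a nonlinear map $M$, $\ker M$ is its zero set. We often use Moreau's decomposition:
\begin{equation}\label{eq:moreau}
A=\Pi_+(Y),\ B=\Pi_-(Y)\iff A+B=Y,\quad A\succeq0\succeq B,\quad AB=0.
\end{equation}
For $A\succeq0\succeq B$ one has $\ip AB\le0$, with equality exactly when $AB=0$. The words ``by symmetry'' refer to negating all matrices and exchanging $L_+$ with $L_-$. The symbols of~\cite{KY} correspond to ours as follows.
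\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccccccc}
\text{here}&Z,H&P_-,P_+&\alpha,\beta&I_+,I_-&\Theta_+,\Theta_-&E_+,E_-&\cG_+,\cG_-&\phi_+,\phi_-\\ \hline
\text{there}&\bar Z,\bar H&\mathcal P,\mathcal P^\perp&\alpha_0,\beta_{0,0}&\alpha_{\mathsf P},\alpha_{\mathsf D}&\Theta,\Theta^\perp&\mathcal E,\mathcal E^\perp&\cK^\circ_{\mathsf P},\cK^\circ_{\mathsf D}&\phi_{\mathsf P},-\sigma\phi_{\mathsf D}
\end{array}
\]
The grades $2,1,0,-1,-2$ label the blocks $\alpha_+,\beta_{0,+},\beta_{0,0},\beta_{0,-},\alpha_-$, and $\Upsilon,\Psi,\cK$ keep their names. The matrices $\mathcal E,\mathcal E^\perp$ of~\cite{KY} are the values $\Pi_\pm''(Z;H,\Upsilon)$, which equal $E_\pm$ by Theorem~\ref{thm:dd}. The block descriptions of $\cK^\circ_{\mathsf P},\cK^\circ_{\mathsf D}$ are the definitions of $\cG_\pm$ with the zeros from (c) filled in.

\subsection{Outline}

Earlier work is discussed in \S\ref{sec:related}. We differentiate $\Pi_\pm$ in \S\ref{sec:psd}, and then prove (a) in \S\ref{sec:limit}, (b) in \S\ref{sec:decouple}, and (c) and (d) in \S\ref{sec:kernel}. Corollaries follow in \S\ref{sec:cor}, an example in \S\ref{sec:example}, and a summary in \S\ref{sec:conclusion}.

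\section{Related Work}\label{sec:related}

The results below are cited for credit and context. None is used as a black box.

\paragraph{Local behavior of ADMM for SDP.}
Kang, Jiang and Yang~\cite{KJY} proved local linear convergence when the limit point is strictly complementary. The limit map was introduced in~\cite{KY}, and slow regions for other cones and methods are constructed in~\cite{KY2}. We retain three ideas from~\cite{KY}: the verification that $M$ is firmly nonexpansive, the use of $L_+\perp L_-$ to force entries to vanish, and the comparison of $Z$ with a strictly complementary solution.

\paragraph{Derivatives of the PSD projection.}
The first directional derivative is due to Sun and Sun~\cite{SS}; see also Pang, Sun and Sun~\cite{PSS}. Lemma~\ref{lem:diag} adapts their use of a Lyapunov equation to a moving base point. Second-order formulas were obtained by Zhang, Zhang and Xiao~\cite{ZZX}, specialized by Liu and Pan~\cite{LP}, and corrected and streamlined in~\cite{KY}. Removing off-diagonal terms by a rotation is classical in perturbation theory~\cite{Kato,SW}, and a related elimination appears in~\cite{KJY}.

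\paragraph{Iterations without fixed points.}
Increments of a firmly nonexpansive iteration converge, by results of Pazy~\cite{Pazy} and Baillon, Bruck and Reich~\cite{BBR}. Lemma~\ref{lem:drift} is the homogeneous, finite-dimensional case, with the limit identified through a kernel. Its first step is Minty's argument~\cite{Minty}, and its second step follows~\cite{BBR,RS}. For Douglas--Rachford splitting on general convex problems, Banjac~\cite{Banjac} showed that the limiting displacement has orthogonal primal and dual parts, which are the limits of the primal and dual increments. This is the closest general counterpart of (b). It does not provide the derivative, the explicit cones or the kernel in Theorem~\ref{thm:main}.

\section{Second-Order Directional Derivative of \texorpdfstring{$\Pi_\pm(\cdot)$}{the Projection}}\label{sec:psd}

In this section $Z,H\in\Sn$ are arbitrary. We first perturb a diagonal path, and then rotate the general path onto it. Put $D:=\diag(h_i)$, $\Lambda:=Z+tD=\diag(\lambda_i)$ and $s:=t^2/2$.

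\begin{lemma}[Perturbing a diagonal path]\label{lem:diag}
For every $Y\in\Sn$, $\ \Pi_\pm(\Lambda+sY)=\Pi_\pm(\Lambda)+s\,\Theta_\pm(Y)+o(s)$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Write $\Pi_+(\Lambda+sY)=\Pi_+(\Lambda)+sA$ and $\Pi_-(\Lambda+sY)=\Pi_-(\Lambda)+sB$. Then $A+B=Y$, and $A,B$ stay bounded because projections are nonexpansive. The product of the two projections is zero, so
\begin{equation}\label{eq:comp}
\lambda_i^+B_{ij}+\lambda_j^-A_{ij}+s(AB)_{ij}=0 .
\end{equation}

(i) Let $(i,j)\notin\beta^2$. Add~\eqref{eq:comp} for $(i,j)$ and $(j,i)$, and substitute $B=Y-A$:
\[
(|\lambda_i|+|\lambda_j|)A_{ij}=(\lambda_i^++\lambda_j^+)Y_{ij}+O(t^2).
\]
For small $t$ we have $|\lambda_i|+|\lambda_j|\ge ct$ with $c>0$. Hence $A_{ij}\to\omega_{ij}Y_{ij}$ and $B_{ij}\to(1-\omega_{ij})Y_{ij}$.

(ii) Let $i,j\in\beta$, so that~\eqref{eq:comp} reads $(AB)_{ij}=0$. For $k\notin\beta$, step (i) gives $A_{ik}\to0$ if $g_k<0$ and $B_{kj}\to0$ if $g_k>0$. Thus $A_{\beta\beta}B_{\beta\beta}\to0$. Also $A_{\beta\beta}\succeq0\succeq B_{\beta\beta}$, since $\Lambda_{\beta\beta}=0$. By~\eqref{eq:moreau}, the only cluster point of $A_{\beta\beta}$ is $\Pi_+(Y_{\beta\beta})$.
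\end{proof}

Define a skew-symmetric matrix $\Omega$ by $\Omega_{ij}:=H_{ij}/(z_j-z_i)$ if $z_i\ne z_j$, and $\Omega_{ij}:=0$ otherwise. Let $D_\pm$ be the diagonal matrix that keeps the entries $h_i$ with $\pm g_i>0$. When $z_i\ne z_j$ we have $\omega_{ij}=(z_j^+-z_i^+)/(z_j-z_i)$. Comparing entries therefore gives
\begin{equation}\label{eq:split}
H=D+[\Omega,Z],\qquad H_\pm=D_\pm+[\Omega,Z_\pm],\qquad \Pi_\pm(\Lambda)=Z_\pm+tD_\pm\ \text{ for small }t>0 .
\end{equation}
The next theorem is a compact form of~\cite[Theorems~1--4]{KY}.

\begin{theorem}[$\Pi_\pm'$ and $\Pi_\pm''$]\label{thm:dd}
For all $Z,H,W\in\Sn$,
\[
\Pi_\pm'(Z;H)=H_\pm,\qquad \Pi_\pm''(Z;H,W)=\Theta_\pm(W-\Upsilon)+E_\pm .
\]
\end{theorem}

\begin{proof}
(i) \emph{Rotation.} The orthogonal conjugation
\[
R_t(Y):=e^{t\Omega}Ye^{-t\Omega}=Y+t[\Omega,Y]+s[\Omega,[\Omega,Y]]+O(t^3)
\]
commutes with $\Pi_\pm$. Put $F_\pm:=[\Omega,[\Omega,Z_\pm]]+2[\Omega,D_\pm]$ and $F:=F_++F_-$. By~\eqref{eq:split},
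\[
Z+tH+sW=R_t\big(\Lambda+s(W-F)\big)+O(t^3).
\]
Apply the Lipschitz map $\Pi_\pm$, and use Lemma~\ref{lem:diag} and~\eqref{eq:split}:
\begin{align}
\Pi_\pm(Z+tH+sW)&=R_t\big(Z_\pm+tD_\pm+s\,\Theta_\pm(W-F)\big)+o(s)\notag\\
&=Z_\pm+tH_\pm+s\big(F_\pm+\Theta_\pm(W-F)\big)+o(s).\label{eq:expand}
\end{align}
So both derivatives exist, and $\Pi_\pm'(Z;H)=H_\pm$.

(ii) \emph{The constant term on $\alpha^2$.} Since $\Omega_{\alpha\alpha}=0$ and $Z_\pm$ vanishes on the rows and columns in $\alpha$,
\[
(F_\pm)_{\alpha\alpha}=-2(\Omega Z_\pm\Omega)_{\alpha\alpha}=2(HZ_\pm^\dagger H)_{\alpha\alpha}=(E_\pm)_{\alpha\alpha}.
\]
Thus $\Upsilon-F$ vanishes on $\alpha^2$, which contains the only block where $\Theta_\pm$ is nonlinear. It follows that
\[
\Pi_\pm''(Z;H,W)=\Theta_\pm(W-\Upsilon)+B_\pm,\qquad B_\pm:=F_\pm+\Theta_\pm(\Upsilon-F),
\]
and that $B_\pm=E_\pm$ on $\alpha^2$.

(iii) \emph{The constant term off $\alpha^2$.} Take $W=\Upsilon$ and multiply the two expansions~\eqref{eq:expand}. The product is zero, and its coefficient of $s$ gives $Z_+B_-+B_+Z_-+2H_+H_-=0$. Off $\alpha^2$ the matrix $B_++B_-=\Upsilon$ vanishes, so there
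\[
(z_i^+-z_j^-)(B_+)_{ij}=2(H_+H_-)_{ij}.
\]
Adding the same equation for $(j,i)$ yields $(B_\pm)_{ij}=(E_\pm)_{ij}$.
\end{proof}

\section{Existence of the Second-Order Limit Map}\label{sec:limit}

Theorem~\ref{thm:dd} gives
\begin{equation}\label{eq:delta}
\delta'(Z;H)=-M(H),\qquad \delta''(Z;H,W)=\Psi-M(W-\Upsilon).
\end{equation}
We first study an abstract recursion of this form, and then apply the result to~\eqref{eq:dyn}.

\begin{lemma}[Drift of a homogeneous iteration]\label{lem:drift}
Let $M$ be a positively homogeneous map of a finite-dimensional Euclidean space into itself, and suppose that it is firmly nonexpansive:
\begin{equation}\label{eq:firm}
\|Mx-My\|^2\le\ip{Mx-My}{x-y}\qquad\text{for all }x,y.
\end{equation}
Then $N:=\ker M$ is a closed convex cone and $\cl(\ran M)=N^\circ$. For all $\psi$ and $w_0$, the iteration $w_{k+1}=w_k+\psi-Mw_k$ satisfies $w_{k+1}-w_k\to\Pi_N(\psi)$.
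\end{lemma}

\begin{proof}
(i) \emph{The kernel.} We have $M0=0$. By~\eqref{eq:firm}, $M$ is continuous and $\|Mx\|^2\le\ip{Mx}{x}$. The last inequality shows $(\ran M)^\circ\subseteq N$. Conversely, let $y\in N$. Applying~\eqref{eq:firm} to $\epsilon x$ and $y$ gives $\ip{Mx}{\epsilon x-y}\ge0$, and $\epsilon\downarrow0$ gives $\ip{Mx}{y}\le0$. Hence $N=(\ran M)^\circ$, a closed convex cone.

Put $p:=\Pi_N(\psi)$ and $d_k:=w_{k+1}-w_k=\psi-Mw_k$. Then $\ip{d_k}{p}\ge\ip{\psi}{p}=\|p\|^2$, so
\begin{equation}\label{eq:gap}
\|d_k-p\|^2\le\|d_k\|^2-\|p\|^2 .
\end{equation}

(ii) \emph{Growth from below.} By~\eqref{eq:firm}, the iteration map is nonexpansive, and
$\|d_{k+1}\|^2+\|d_{k+1}-d_k\|^2\le\|d_k\|^2$.
So $\|d_k\|$ decreases to some $\ell\ge0$, and $d_{k+1}-d_k\to0$. For each fixed $r$, this gives
\[
r\ell=\lim_{k\to\infty}\|w_{k+r}-w_k\|\le\|w_r-w_0\| .
\]

(iii) \emph{Growth from above.} Every cluster point $v$ of the bounded sequence $w_k/k$ has $\|v\|\le\ell$. It lies in $N$, because $M(w_k/k)=(\psi-d_k)/k\to0$. Hence $\ip{\psi}{v}\le\ip{p}{v}\le\ell\|p\|$, and therefore
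\[
\ip{d_k}{w_k}\le\ip{\psi}{w_k}\le k\ell\|p\|+o(k).
\]
Summing $\|w_{k+1}\|^2-\|w_k\|^2=2\ip{d_k}{w_k}+\|d_k\|^2$ over $k<r$ gives $\|w_r\|^2\le r^2\ell\|p\|+o(r^2)$.

Together, (ii) and (iii) give $\ell\le\|p\|$, so $d_k\to p$ by~\eqref{eq:gap}. In particular, if $\psi\in N^\circ$, then $p=0$ and $Mw_k\to\psi$. Thus $N^\circ\subseteq\cl(\ran M)$, and (i) gives the reverse inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The map $M=P_-\Theta_++P_+\Theta_-$ is positively homogeneous. Given $U,V\in\Sn$, put $A:=\Theta_+(U)-\Theta_+(V)$ and $B:=\Theta_-(U)-\Theta_-(V)$, so that $A+B=U-V$. The right side of~\eqref{eq:firm} minus its left side equals
\[
\ip{P_-A+P_+B}{P_+A+P_-B}=\ip AB .
\]
An entry off $\beta^2$ contributes $\omega_{ij}(1-\omega_{ij})(U_{ij}-V_{ij})^2\ge0$ to $\ip AB$. The block $\beta^2$ contributes
\[
-\ip{\Pi_+(U_{\beta\beta})}{\Pi_-(V_{\beta\beta})}-\ip{\Pi_+(V_{\beta\beta})}{\Pi_-(U_{\beta\beta})}\ge0 .
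\]
So~\eqref{eq:firm} holds. By~\eqref{eq:delta}, Lemma~\ref{lem:drift} applies with $w_k=W^{(k)}-\Upsilon$ and $\psi=\Psi$. It gives (a), together with $\cK^\circ=\ker M$.
\end{proof}

\section{The Polar Cone and Primal--Dual Decoupling}\label{sec:decouple}

Since $\cK^\circ=\ker M$, we only have to solve $M(Y)=0$. The decoupling then follows from $L_+\perp L_-$.

\begin{proposition}[Structure of $\ker M$]\label{prop:ker}
For every $H\in\Sn$, $\ \ker M=\cG_++\cG_-$. In particular, $H\in\cC(Z)$ if and only if $H\in\cG_++\cG_-$, and in that case $H_\pm=P_\pm H\in\cG_\pm$.
\end{proposition}

\begin{proof}
The equation $M(Y)=0$ says that $\Theta_\pm(Y)\in L_\pm$ for both signs.

(i) Suppose that it holds. Then
\[
0=\ip{\Theta_+(Y)}{\Theta_-(Y)}=\sum_{(i,j)\notin\beta^2}\omega_{ij}(1-\omega_{ij})Y_{ij}^2 .
\]
By~\eqref{eq:omega}, $Y_{ij}=0$ whenever $(i,j)\notin\beta^2$ and $g_i+g_j=0$. Hence $\Theta_\pm(Y)\in\cG_\pm$, and these two matrices add up to $Y$.

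(ii) Let $U\in\cG_+$ and $V\in\cG_-$. Their supports meet only in $\beta^2$, so $\ip{U_{\beta\beta}}{V_{\beta\beta}}=\ip UV=0$. By~\eqref{eq:omega} and~\eqref{eq:moreau}, $\Theta_+(U+V)=U$ and $\Theta_-(U+V)=V$. Thus $M(U+V)=0$.

The last assertion is the case $Y=H$, by~\eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We now know that $\cK^\circ=\cG_++\cG_-$. The summands lie in the orthogonal subspaces $L_\pm$, so the projection onto their sum splits. Since $P_\pm\Psi=-P_\pm E_\mp$,
\[
P_\pm\phi(Z;H)=\Pi_{\cG_\pm}(P_\pm\Psi)=\Pi_{\cG_\pm}(-E_\mp)=\phi_\pm .
\]
Next, put $A_k:=\Pi_+''(Z;H,W^{(k)})$ and $B_k:=\Pi_-''(Z;H,W^{(k)})$, and let $\Delta$ denote the forward difference in $k$. By~\eqref{eq:dyn} and (a), the sequences $P_-A_k=-P_-\Delta W^{(k)}$ and $P_+B_k=-P_+\Delta W^{(k)}$ converge. Their differences thus tend to zero. As $A_k+B_k=W^{(k)}$,
\[
\Delta A_k=P_+\Delta W^{(k)}+\Delta(P_-A_k)-\Delta(P_+B_k)\to\phi_+,
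\qquad \Delta B_k=\Delta W^{(k)}-\Delta A_k\to\phi_- .\qedhere
\]
\end{proof}

\section{Kernel of \texorpdfstring{$\phi(Z;\cdot)$}{the Limit Map}}\label{sec:kernel}

From here on $H\in\cC(Z)$, so $H_\pm\in\cG_\pm$. In this section $\Zsc\in\Zopt$ is nonsingular, so that the subspaces $\mathcal R_\pm:=\ran\Zsc_\pm=\ker\Zsc_\mp$ are orthogonal complements. We align the basis with them in \S\ref{sec:block} and find the kernel in \S\ref{sec:tangent}.

\subsection{Block Structure under Strict Complementarity}\label{sec:block}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
(i) \emph{Grades $\pm2$.} For $Y\in\Zopt$, \eqref{eq:opt} gives
\[
0=\ip{\Pi_+(Y)-\Zsc_+}{\Pi_-(Y)-\Zsc_-}=-\ip{\Pi_+(Y)}{\Zsc_-}-\ip{\Zsc_+}{\Pi_-(Y)} .
\]
Both inner products on the right are nonpositive, so both vanish. Therefore
\begin{equation}\label{eq:face}
\ran\Pi_\pm(Y)\subseteq\mathcal R_\pm\qquad\text{for all }Y\in\Zopt .
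\end{equation}
The case $Y=Z$ shows that $e_i\in\mathcal R_\pm$ when $g_i=\pm2$.

(ii) \emph{Grades $\pm1$.} We have $\Zsc_--Z_-\in L_-$, and matrices in $\cG_+$ vanish on the support of $Z_-$. Hence
\begin{equation}\label{eq:test}
\ip{Y}{\Zsc_-}=\ip{Y}{Z_-}=0\qquad\text{for all }Y\in\cG_+ .
\end{equation}
Take $Y=H_+$. The rows and columns of grade $2$ in $\Zsc_-$ vanish by (i), and outside them $H_+=D_+$ by~\eqref{eq:split}. So $\sum_{g_i=1}h_i(\Zsc_-)_{ii}=0$. Here $h_i>0$ and $\Zsc_-\preceq0$, so $e_i\in\ker\Zsc_-=\mathcal R_+$ when $g_i=1$. By symmetry, $e_i\in\mathcal R_-$ when $g_i=-1$.

(iii) \emph{Grade $0$.} Complete the vectors of positive grade to an orthonormal basis of $\mathcal R_+$, and those of negative grade to one of $\mathcal R_-$. This only changes the basis of $\operatorname{span}\{e_i\mid i\in\beta\}$. The new basis is adapted because $H_{\alpha\beta}=0$, and $\Theta_\pm$, $E_\pm$, $\cG_\pm$ are unchanged. This defines $I_\pm$.

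Now let $Y\in\cG_+$. Grades in $I_-$ are nonpositive, so $Y_{I_-I_-}$ is supported on $\beta^2$ and is PSD. By~\eqref{eq:test} it is orthogonal to the negative definite matrix $(\Zsc_-)_{I_-I_-}$, hence it is zero. The rows and columns of the PSD matrix $Y_{\beta\beta}$ indexed by $\beta\cap I_-$ then vanish as well. The claim for $\cG_-$ follows by symmetry.
\end{proof}

\subsection{The Kernel Is the Tangent Cone}\label{sec:tangent}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
(i) \emph{Tangency implies $H_{I_+I_-}=0$.} By~\eqref{eq:face}, every matrix in $\Zopt$ vanishes on $I_+\times I_-$. So does every tangent direction.

(ii) \emph{$H_{I_+I_-}=0$ implies tangency and $\phi(Z;H)=0$.} Since $H_{\beta\beta}=0$, each entry of $H_\pm$ is a multiple of the same entry of $H$. Together with (c), this shows that $H_\pm$ is supported on $I_\pm^2$. The same then holds for
\[
Y_\pm(t):=(1-\kappa t^2)(Z_\pm+tH_\pm)+\kappa t^2\Zsc_\pm .
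\]
By Theorem~\ref{thm:dd}, $\pm(Z_\pm+tH_\pm)$ lies within $O(t^2)$ of the PSD cone, while $\pm\Zsc_\pm$ is positive definite on $I_\pm^2$. So for a large fixed $\kappa$ and all small $t>0$, we have $Y_+(t)\succeq0\succeq Y_-(t)$. Also $Y_+(t)Y_-(t)=0$ and $Y_\pm(t)-Z_\pm\in L_\pm$. By~\eqref{eq:moreau} and~\eqref{eq:opt}, the curve
\[
Y_+(t)+Y_-(t)=Z+tH+\kappa t^2(\Zsc-Z)+O(t^3)
\]
lies in $\Zopt$. Thus $H$ is tangent. The Lipschitz map $\delta$ vanishes along the curve, so $\delta''(Z;H,W)=0$ for $W=2\kappa(\Zsc-Z)$. Started at this $W$, the sequence~\eqref{eq:dyn} is constant, and (a) gives $\phi(Z;H)=0$.

(iii) \emph{$\phi(Z;H)=0$ implies $H_{I_+I_-}=0$.} By (b), $\Pi_{\cG_+}(-E_-)=0$, which means $\ip{E_-}{U}\ge0$ for all $U\in\cG_+$. Take $U:=\Zsc_+-Z_+$ and put $J:=I_+\cap\alpha$. The matrix $U$ lies in $L_+$, is supported on $I_+^2$, and has $U_{JJ}\succ0$. Hence $U\in\cG_+$.

For $j\in I_+$, \eqref{eq:split} gives $H_-e_j=-Z_-\Omega e_j$. Also $H_+Z_-=0$, because $H_+\in\cG_+$ vanishes on the columns of grade $-2$. So $H_+H_-$ and its transpose vanish on $I_+^2$. By~\eqref{eq:E}, only the block $J^2$ contributes to $\ip{E_-}{U}$:
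\[
0\le\ip{E_-}{U}=\sum_{k:\,z_k<0}\frac{2}{z_k}\,H_{kJ}U_{JJ}H_{Jk} .
\]
Every summand is nonpositive and $U_{JJ}\succ0$, so $H_{Jk}=0$ whenever $z_k<0$. By symmetry, $H_{kj}=0$ whenever $z_k>0$ and $j\in I_-\cap\alpha$.

Two kinds of entries of $H_{I_+I_-}$ remain. Those in $\alpha^2$ vanish because the basis is adapted. Those with grades $(2,-2)$ vanish because $H\in\cG_++\cG_-$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Range, Continuity, and the Effect of \texorpdfstring{$\sigma$}{the Penalty}}\label{sec:cor}

The conclusions of~\cite[Propositions~8, 10 and~12]{KY} about $\phi$ follow by tracking the grades. We treat range and continuity together, and then the penalty parameter.

\begin{corollary}[Continuity and range]
Suppose that $\Zopt$ contains a nonsingular matrix. Then $\phi(Z;\cdot)$ is continuous on $\cC(Z)$ outside a Lebesgue null subset of $\aff\cC(Z)$. If the primal or the dual solution is unique, then $\phi(Z;H)\in\aff\cC(Z)$ for all $H\in\cC(Z)$.
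\end{corollary}

\begin{proof}
(i) Call $H\in\cC(Z)$ \emph{regular} if $\beta=\emptyset$, that is, if $\det H_{\alpha\alpha}\ne0$ (an empty determinant is $1$). For regular $H$, part (c) shows that the vectors of grade $\pm1$ span $\mathcal R_\pm\cap\ker Z$. So $\cG_\pm$ is a subspace $\cV_\pm$ that does not depend on $H$. Formula~\eqref{eq:E} has the same form in every eigenbasis of $Z$, and $H_\pm=P_\pm H$. By (b), $\phi(Z;\cdot)$ therefore agrees with one quadratic map on the relatively open set of regular directions. The direction $H^\star:=\Zsc-Z$ lies in $\cC(Z)$ by convexity of $\Zopt$. It is regular, since its $\alpha^2$ block is the direct sum of two definite blocks. Hence the other directions lie in the zero set of a nonzero polynomial on $\aff\cC(Z)$, which is null.

(ii) Every $H\in\cV_++\cV_-$ near $H^\star$ has the same five graded subspaces as $H^\star$, and so lies in $\cC(Z)$ by Proposition~\ref{prop:ker}. Thus $\cV_++\cV_-\subseteq\aff\cC(Z)$. If the primal solution is unique, then $\Zsc_+=Z_+$ and $I_+=\{i\mid z_i>0\}$. In this case $\cV_-$ consists of the matrices in $L_-$ supported on $I_-^2$, and $\cV_+$ consists of the matrices in $L_+$ that vanish on $I_-^2$ and wherever $z_iz_j<0$. By (c), $\cG_\pm\subseteq\cV_\pm$ for every $H\in\cC(Z)$, and (b) finishes the proof. The dual case is symmetric.
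\end{proof}

Changing $\sigma$ to $\rho\sigma$ while keeping $(X,S)$ fixed turns $Z$ and $H$ into $\hat Z:=Z_++\rho Z_-$ and $\hat H:=H_++\rho H_-$. Hats denote the objects for the new penalty. The next result does not assume strict complementarity.

\begin{corollary}[Scaling in $\sigma$]
If $H\in\cC(Z)$ and $\rho>0$, then $\hat H\in\cC(\hat Z)$, $\hat\phi_+=\rho\phi_+$ and $\hat\phi_-=\phi_-$. Thus the primal drift $\phi_+$ is multiplied by $\rho$, and the dual drift $-\phi_-/\sigma$ is divided by $\rho$.
\end{corollary}

\begin{proof}
The basis stays adapted and the grades are unchanged, so $\hat\cG_\pm=\cG_\pm$. Proposition~\ref{prop:ker} gives $\hat H\in\cC(\hat Z)$, with $\hat H_+=H_+$ and $\hat H_-=\rho H_-$. By~\eqref{eq:E}, $\hat E_-=\rho E_-$ on the entries with $z_i,z_j\ge0$, and $\hat E_+=E_+$ on those with $z_i,z_j\le0$. These two sets of entries support $\cG_+$ and $\cG_-$ respectively, so (b) gives the claim.
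\end{proof}

\section{Example}\label{sec:example}

We recompute Example~I of~\cite[\S10.1]{KY}. Its data are $C=\diag(0,1)$, $b=0$ and $\cA X=\ip{A_1}{X}$ with $A_1=\left[\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right]$. At $Z=\diag(0,-\sigma)$, the stalled directions are $H=u\,e_1e_1^{\mathsf T}+vA_1$ with $u\ge0$. The two summands are $H_+$ and $H_-$, and~\eqref{eq:E} gives
\[
E_+=\frac2\sigma\begin{bmatrix}0&uv\\uv&0\end{bmatrix},\qquad
E_-=-\frac2\sigma\begin{bmatrix}v^2&uv\\uv&0\end{bmatrix}.
\]
The cone $\cG_-$ is the line through $A_1$. The cone $\cG_+$ is the line through $e_1e_1^{\mathsf T}$ if $u>0$, and its nonnegative half if $u=0$. In both cases,
\[
\phi(Z;H)=\frac{2v^2}{\sigma}\,e_1e_1^{\mathsf T}-\frac{4uv}{3\sigma}\,A_1 .
\]
This agrees with~\cite{KY}, and it vanishes exactly on the tangent directions $v=0$.

\section{Conclusion}\label{sec:conclusion}

The limit map theorem follows from two orthogonality relations and one lemma on homogeneous iterations. The relation $\Pi_+(Y)\Pi_-(Y)=0$ determines the second-order recursion. The relation $L_+\perp L_-$ determines the cone that contains its drift and splits that drift in two. Strict complementarity enters the theorem only through the finer block structure and the identification of the kernel.

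\end{document}
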